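# Convexity without Hessians: a short proof for hierarchical Bayesian models with generalized gamma hyperpriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear inverse problems with Gaussian noise, a conditionally Gaussian prior and a generalized gamma hyperprior with parameters $r\neq0$ and $\beta>0$, Calvetti, Pragliola, Somersalo and Strang established the following convexity theorem. The objective function defining the maximum a posteriori (MAP) estimate is globally convex if $r\ge1$ and $r\beta>3/2$. It is convex below an explicit threshold on the variances if $0<r<1$ and $r\beta>3/2$, or if $r<0$. We give a self-contained proof consisting of one scalar identity and one scalar second derivative. Under the same hypotheses, we also show that the convexity is strict and that the threshold cannot be raised, whatever the forward map and the data.

Hierarchical Bayesian models promote sparsity by giving each component of the unknown its own prior variance, to be estimated along with the component. The MAP estimate then minimizes a function of both sets of variables, and the convexity of this function matters for algorithms such as the iterative alternating sequential (IAS) scheme. The main theorem of Calvetti, Pragliola, Somersalo and Strang [3, Theorem 4.1] gives conditions for convexity when the variances follow a generalized gamma distribution. Its proof computes the blocks of the $2n\times2n$ Hessian, expands the associated quadratic form, and regroups it into squares and a diagonal remainder, whose sign is then to be checked case by case. The extensions to nonlinear forward maps [6, Proposition 3.9] and to joint sparsity [5] also proceed through the Hessian. Further extensions, and a strict version of the global statement, are found in [7].

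The proof given here never differentiates a function of several variables. The term coupling a component to its variance is a maximum of linear functions, so only a function of one variance remains to be examined. A single factorization of its second derivative covers both $0<r<1$ and $r<0$, and displays the threshold.

The ingredients are classical. The closest earlier argument known to us is that of Seeger and Nickisch [8, Theorem 2 of the arXiv version]. They reduce the convexity of a variational inference criterion to that of scalar functions by using the joint convexity of $w^2/t$, quoted from [2, Section 3.1.5], where it is verified with a Hessian. The representation of $w^2/(2t)$ as a maximum of linear functions is familiar from the work of Benamou and Brenier on optimal transport [1]. Our contribution is to combine these ideas into a complete proof, a few lines long, of the theorem in [3]. None of the cited results is assumed.

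Section 1 fixes the model and the notation. Section 2 contains the proof, followed by two complements that the proof does not need.

## 1. Hierarchical model and scaling

Let $b=\mathsf Ax+e$, with $\mathsf A\in\mathbb R^{m\times n}$ and whitened noise $e\sim\mathcal N(0,\mathsf I)$. Given the variances $\theta_j>0$, the components $x_j\sim\mathcal N(0,\theta_j)$ are independent. The variances have the generalized gamma density

$$
\pi_{\rm hyper}(\theta)\propto\prod_{j=1}^n\Big(\frac{\theta_j}{\vartheta_j}\Big)^{r\beta-1}\exp\Big(-\Big(\frac{\theta_j}{\vartheta_j}\Big)^r\Big),\qquad r\ne0,\quad\beta>0,\quad\vartheta_j>0 .
$$

As in [3], put $z_j=x_j/\vartheta_j^{1/2}$, $\xi_j=\theta_j/\vartheta_j$ and $\widehat{\mathsf A}=\mathsf A\,\mathrm{diag}(\vartheta_1^{1/2},\dots,\vartheta_n^{1/2})$. This change of variables is linear, so it does not affect convexity. Up to a constant, the negative logarithm of the posterior density is

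$$
\Phi(z,\xi)=\frac12\|\widehat{\mathsf A}z-b\|^2+\sum_{j=1}^n\frac{z_j^2}{2\xi_j}+\sum_{j=1}^nh(\xi_j),\tag{1}
$$

where $z\in\mathbb R^n$, $\xi\in(0,\infty)^n$ and

$$
h(t)=t^r-\eta\log t,\qquad \eta=r\beta-\frac32 .
$$

## 2. Convexity

The following statement is Theorem 4.1 of [3].

**Theorem 2.1.** *Consider the function (1) with $\beta>0$ and $r\neq0$.*

*(a) For $r\ge1$ and $\eta>0$, it is convex on $\mathbb R^n\times(0,\infty)^n$.*

*(b) For $0<r<1$ and $\eta>0$, and also for $r<0$, it is convex on $\mathbb R^n\times(0,\overline\xi)^n$, where*

$$
\overline\xi=\Big(\frac{\eta}{r|r-1|}\Big)^{1/r}.
$$

**Proof:** The first term of (1) is convex, being the squared norm of an affine function. For $w\in\mathbb R$ and $t>0$, the inequality $(w-at)^2\ge0$, with equality at $a=w/t$, gives

$$
\frac{w^2}{2t}=\max_{a\in\mathbb R}\Big(aw-\frac{a^2}{2}\,t\Big).\tag{2}
$$

Thus each $z_j^2/(2\xi_j)$ is a maximum of linear functions of $(z,\xi)$, hence convex. It remains to check the convexity of $h$, for which

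$$
t^2h''(t)=\eta+r(r-1)t^r .
$$

In case (a), this is positive. In case (b), $\eta$ has the sign of $r$, since $r<0$ forces $\eta<-3/2$. Moreover, $r(r-1)=-\eta/\overline\xi^{\,r}$, so

$$
t^2h''(t)=\eta\,\big(1-(t/\overline\xi)^r\big).\tag{3}
$$

For $0<t<\overline\xi$, both factors on the right have the sign of $r$, and their product is positive. □

The function $h''$ is the diagonal remainder reached in [3, formula (24)] at the end of the Hessian computation. Identity (2) replaces that computation, and (3) replaces the separate sign checks for the two ranges of $r$ in (b).

**Remark 2.2.** *The proof is unchanged if $w$ in (2) is any affine function of $z$. Let $Q$ be convex on $\mathbb R^n$, let $w_k:\mathbb R^n\to\mathbb R^{d_k}$ be affine, and assume $r_k\eta_k>0$ for $1\le k\le K$. Applying (2) to each component of $w_k$ shows that*

$$
Q(z)+\sum_{k=1}^K\Big(\frac{\|w_k(z)\|^2}{2\xi_k}+\xi_k^{r_k}-\eta_k\log\xi_k\Big)
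$$

*is convex on the subset of $\mathbb R^n\times(0,\infty)^K$ where $\xi_k<\big(\eta_k/(r_k(1-r_k))\big)^{1/r_k}$ for every $k$ with $r_k<1$. Objective functions of this form arise for joint sparsity [5], and for general sparsifying transforms with unknown noise variance [7].*

### 2.1. Strict convexity and sharpness of the threshold

Treating the terms of (1) separately also yields strict convexity, including at the threshold itself.

**Corollary 2.3.** *Let $J=(0,\infty)$ in case (a) of Theorem 2.1, and $J=(0,\overline\xi\,]$ in case (b). Then $\Phi$ is strictly convex on $\mathbb R^n\times J^n$.*

**Proof:** The function $h$ is continuous on $J$ and $h''>0$ in its interior, so $h$ is strictly convex on $J$. Every term of (1) is therefore convex on $\mathbb R^n\times J^n$. If $\Phi$ were not strictly convex, it would be affine on a segment with distinct endpoints, and so would each of its terms. The strict convexity of $h$ forces each $\xi_j$ to be constant on that segment. The strict convexity of $z_j\mapsto z_j^2/(2\xi_j)$ then forces each $z_j$ to be constant, a contradiction. □

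To see what happens above the threshold, we use the fact that $w^2/(2t)$ is linear along rays from the origin. Denote the columns of $\widehat{\mathsf A}$ by $\widehat a^{(j)}$.

**Proposition 2.4.** *In case (b) of Theorem 2.1, suppose that $\Phi$ is convex on a ball centered at $(z,\xi)$, or has a local minimum at $(z,\xi)$. Let $S=\{j:\xi_j>\overline\xi\}$. Then the vectors $z_j\widehat a^{(j)}$, $j\in S$, are linearly independent.*

**Proof:** Otherwise there is a vector $c\ne0$, supported on $S$, with $\sum_jc_jz_j\widehat a^{(j)}=0$. For small $|s|$, consider the line

$$
z_j(s)=(1+sc_j)z_j,\qquad \xi_j(s)=(1+sc_j)\xi_j .
$$

Along it, $\widehat{\mathsf A}z(s)$ is constant and $z_j(s)^2/\xi_j(s)=(1+sc_j)z_j^2/\xi_j$ is affine in $s$. By (3), $h''<0$ on $(\overline\xi,\infty)$, hence

$$
\frac{d^2}{ds^2}\Phi\big(z(s),\xi(s)\big)\Big|_{s=0}=\sum_{j\in S}c_j^2\,\xi_j^2\,h''(\xi_j)<0 .
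$$

This excludes both local convexity and a local minimum. □

When $z=0$, the conclusion requires $S$ to be empty. Consequently, for every $\widehat{\mathsf A}$ and $b$, part (b) of Theorem 2.1 fails if $\overline\xi$ is replaced by a larger number. The proposition also shows that, in case (b), at most $\operatorname{rank}\mathsf A$ of the scaled variances exceed $\overline\xi$ at any local minimizer. This is an analogue of the known linear independence of the active columns at local minimizers of least squares problems with an $\ell^p$-penalty, $0<p<1$, see [4].

## 3. Conclusions

The convexity theorem of [3] follows from the identity (2) and the sign of the second derivative of $t^r-\eta\log t$. Under its hypotheses, the same two observations give strict convexity and, for $r<1$, show that $\overline\xi$ is the largest uniform bound on the scaled variances that guarantees convexity. The argument relies on the convexity of the data term, which may fail for nonlinear forward maps. It does not address whether the IAS iterates remain in the convexity region.
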